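# KERNEL LIKELIHOOD ESTIMATION IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## Consistency under sharp entropy and dimension conditions

Regression coefficients are estimated by maximizing a kernel estimate of the likelihood, built from the residuals of a consistent preliminary fit. For i.i.d. errors of finite local entropy and $p=o(n/\log n)$ regressors, the fitted values are proved consistent for every design, without compactness, smoothness or symmetry assumptions. For a continuous kernel of bounded variation peaked at the origin, the bandwidth may depend on the data and tend to zero at any speed. For unimodal kernels, counterexamples show that the bound on $p$ is sharp. They also show that finite local entropy is necessary for this guarantee to cover all estimators that increase the estimated likelihood, and, for unimodal errors, to cover the maximizer itself.

## 1. INTRODUCTION

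Víšek [12] estimated the error density of a linear model from preliminary residuals and then maximized the resulting likelihood. Unlike the one-step adaptive estimators of Stone [11] and Bickel [1], such a maximizer may lie far from the preliminary estimate, so its consistency is a global question. Theorem 1 of [12] gives weak consistency for a bounded design of fixed dimension $p$ and a symmetric, unimodal, twice differentiable density obeying a moment condition. The bandwidth must satisfy $nc_n^8\to\infty$, and the preliminary estimator must converge faster than $n^{-1/4}$. In addition, the maximizer is *assumed* to stay in a fixed ball with probability tending to one.

Yao and Zhao [13] studied the efficiency of the same procedure for smooth densities. Reichardt [9] obtained almost sure convergence of the estimator and its iterates under regularity conditions. The latest result we know is that of Liu and Mu [7], who prove consistency and efficiency for fixed $p$. They assume, among other things, four bounded derivatives of the density, an integrable envelope of the log-likelihood on a compact set, a $\sqrt n$-consistent preliminary estimator, and a bandwidth exponent between $1/8$ and $1/6$. For a related estimator, which recomputes the density estimate at each parameter value, Chen, Ma and Zhou [2] treat smooth positive densities with $p=o(n^{1-\alpha}c_n/\log n)$, $\alpha>0$. The density estimate itself is known to be $L_1$-consistent for every density when the bandwidth is suitable [4], but this gives no control of its logarithm.

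Theorem 1 below proves consistency of the fitted values for every design with $p\log n=o(n)$ and every error density of finite local entropy. The preliminary estimator may converge arbitrarily slowly. If its mean absolute error is at most of the order of the bandwidth, *every* error density is allowed. For the usual continuous kernels the only requirement on the bandwidth is $c_n\to0$. The theorem covers any estimator that does not decrease the estimated likelihood, and it contains the theorem of [12]. Theorems 2 and 3 show in what sense the entropy and dimension conditions are necessary. Rates of convergence and efficiency are not considered.

Under these assumptions the density estimate need not converge, so we cannot approximate the estimated likelihood by the true one. We use instead the fact that each preliminary residual carries its own kernel. This term compensates for the fluctuations of the density estimate, however small the bandwidth is.

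## 2. NOTATIONS

The model is

$$Y_j=X_j^{\mathrm T}\beta^0+e_j,\qquad j=1,\dots,n,$$

where $e_1,e_2,\dots$ are i.i.d. with a fixed distribution $G$. Its density, when it exists, is $g$. The dimension $p\ge1$, the nonrandom vectors $X_j\in\mathcal R^p$ and $\beta^0$ may all change with $n$. The probability bounds of Section 6 do not depend on the design, so random designs independent of the errors are covered by conditioning.

Let $\tilde\beta^n$ be a preliminary estimator, $e_j(\beta)=Y_j-X_j^{\mathrm T}\beta$ and $\tilde e_j=e_j(\tilde\beta^n)$. The error of a fit is measured by

$$d_n(\beta)=\frac1n\sum_{j=1}^n\min\{1,|X_j^{\mathrm T}(\beta-\beta^0)|\},\qquad \rho_n(\beta)=\frac1n\sum_{j=1}^n\log\bigl(1+|X_j^{\mathrm T}(\beta-\beta^0)|\bigr).$$

Both are at most the mean absolute error of the fitted values.

We write $V(\phi)$ for the total variation of a function $\phi$, and $\log^+x=\max\{0,\log x\}$. For a kernel $w$ we put $w_c(y)=c^{-1}w(y/c)$. Let $q_r$ be the convolution of $G$ with the Cauchy density of scale $r$, and let $q=q_1$. From $1+(y-s)^2\le(1+y^2)(1+|s|)^2$ we get

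$$q_r(y)\le(1+|s|/r)^2\,q_r(y-s).\tag{1}$$

The *local entropy* of $G$ is its Kullback–Leibler divergence from $q$,

$$\mathcal E(G)=\int g\log\frac gq\,\mathrm dy,$$

with $\mathcal E(G)=\infty$ if $G$ has no density. The negative part of the integrand is at most $q$. Hence a density has finite local entropy exactly when $\int\log^+(g/q)\,\mathrm dG<\infty$.

A distribution is *unimodal* about $y_0$ if, apart from a possible atom at $y_0$, it has a density that is nondecreasing to the left of $y_0$ and nonincreasing to the right.

## 3. ASSUMPTIONS

The bandwidth $c_n>0$, the weights $b_{nj}\in[0,1]$ and $\tilde\beta^n$ may depend on the data in any measurable way. Limits and $O(\cdot)$ statements about them are meant in probability unless we say otherwise.

**Condition A.** The kernel $w$ is a continuous probability density with $V(w)<\infty$ and $w(0)>0$. We put $W=\max w$.

**Condition B.** We have $c_n\to0$ and $n^{-1}\sum_j(1-b_{nj})\to0$. If $w(0)<W$, we also require $nc_n\to\infty$.

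**Condition C.** We have $p\log n/n\to0$.

**Condition D.** The distribution $G$ has a density, $\rho_n(\tilde\beta^n)\to0$, and at least one of the following holds:

- (D1) $\mathcal E(G)<\infty$;
- (D2) $n^{-1}\sum_j|X_j^{\mathrm T}(\tilde\beta^n-\beta^0)|=O(c_n)$.

**Remark 1.** The normal, logistic, Cauchy and Epanechnikov kernels satisfy Condition A with $w(0)=W$. One may take $b_{nj}=1$. When $\rho_n(\tilde\beta^n)\to0$, one may also trim as in [12], with

$$b_{nj}=I\{|\tilde e_j|\le a_n\}\tag{2}$$

for any $a_n\to\infty$. Simple criteria for (D1) are given in Assertion 1.

Condition A is in force throughout the paper. It implies that $w$ vanishes at infinity.

## 4. DEFINITION OF ESTIMATOR

With the convention $0\cdot\log0=0$, put

$$g_n(y)=\frac1n\sum_{i=1}^nw_{c_n}(y-\tilde e_i),\qquad L_n(\beta)=\frac1n\sum_{j=1}^nb_{nj}\log g_n(e_j(\beta)).$$

**Definition 1.** A *maximizer* is a point at which $L_n$ attains its maximum over $\mathcal R^p$. An *ascent estimator* is any estimator $\hat\beta^n$ with $L_n(\hat\beta^n)\ge L_n(\tilde\beta^n)$.

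**Remark 2.** A maximizer exists. Indeed, $\exp L_n$ is a continuous function of the fitted values with positive weight, it tends to zero when the vector of these values tends to infinity, and it is positive at $\tilde\beta^n$. With the weights (2), a maximizer is the estimator of [12]; we read the trimming factors there as weights of the log-likelihood, as do the likelihood equations and the proof in that paper. Ascent estimators include all maximizers and the output of any monotone algorithm started at $\tilde\beta^n$.

## 5. PRELIMINARIES

The first four lemmas are versions of known devices, proved in the form we need. Lemma 1 is a variant of the covering lemma of Devroye and Krzyżak [5].

**Lemma 1.** There is $K_0\ge1$, depending only on $w$, such that for every finite measure $\mu$, every $c>0$ and every $\phi\ge0$ of bounded variation,

$$\int\frac{\phi}{w_c*\mu}\,\mathrm d\mu\le K_0\Bigl(\int\phi\,\mathrm dy+cV(\phi)\Bigr).$$

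The same holds with the Cauchy density in place of $w$.

Proof. Choose $h\in(0,1]$ such that $w\ge w(0)/2$ on $[-h,h]$, and partition the line into intervals $I$ of length $hc$. On $I$ we have $w_c*\mu\ge w(0)\mu(I)/(2c)$. So the integral is at most

$$\frac{2c}{w(0)}\sum_I\sup_I\phi\le\frac{2c}{w(0)}\Bigl(\frac1{hc}\int\phi\,\mathrm dy+V(\phi)\Bigr).$$

The Cauchy density also satisfies Condition A, and we take the larger of the two constants. □

Put $K_1=K_0(2+V(w))$. The bound in Lemma 1 is at most $K_1$ when $\phi$ is a mixture of translates of $w_c$, and when $\phi=q_r$ with $r\ge c$.

**Assertion 1.**

- (a) If $\int g\log^+g<\infty$ and $\mathsf E\log(1+|e_1|)<\infty$, then $\mathcal E(G)<\infty$.
- (b) If $V(g)<\infty$, then $\mathcal E(G)<\infty$. This covers bounded unimodal densities and densities of finite Fisher information, whatever their tails.
- (c) A unimodal $G$ has $\mathcal E(G)<\infty$ if and only if it has a density with $\int g\log^+g<\infty$.

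Proof. By (1), $q(y)\ge q(0)(1+|y|)^{-2}$, which gives (a). Lemma 1 gives $\int(g/q)\,\mathrm dG\le K_0(1+V(g))$, and hence (b). In (c), necessity follows from $q\le1$. For sufficiency, note that $1/q$ is bounded on $[y_0-1,y_0+1]$, and apply Lemma 1 to $g(y)I\{|y-y_0|>1\}$. □

**Lemma 2.** If $S$ is a finite sum of independent variables $\xi_i\in[0,W]$, then $\mathsf ES\cdot\mathsf E(W+S)^{-1}\le1$.

Proof. Since $W+S-\xi_i$ is at least $S$ and is independent of $\xi_i$,

$$1\ge\sum_i\mathsf E\frac{\xi_i}{W+S-\xi_i}\ge\sum_i\mathsf E\xi_i\cdot\mathsf E\frac1{W+S}.\qquad\square$$

The next proof uses the random splitting familiar from decoupling theory [3].

**Lemma 3.** Let $\xi_1,\dots,\xi_n$ be independent and let $\mathcal I\subset\{1,\dots,n\}$. For $j\in\mathcal I$ let $Z_j=\sum_{i\ne j}h_{ij}(\xi_i,\xi_j)$, where $h_{ij}\ge0$ and $\mathsf Eh_{ij}(z,\xi_j)\le\alpha/n$ for every $z$. Then

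$$\mathsf E\exp\Bigl\{\frac14\sum_{j\in\mathcal I}\log(1+Z_j)\Bigr\}\le\exp(\alpha n).$$

Proof. Let $D$ be an independent, uniformly distributed subset of $\{1,\dots,n\}$, and put $Z_j^D=I\{j\in D\}\sum_{i\notin D}h_{ij}(\xi_i,\xi_j)$. Then $0\le Z_j^D\le Z_j$ and $\mathsf E_DZ_j^D=Z_j/4$. A concave function lies above its chords, so

$$\mathsf E_D\log(1+Z_j^D)\ge\tfrac14\log(1+Z_j).$$

By Jensen's inequality, the expectation in the lemma is at most $\mathsf E\prod_{j\in\mathcal I}(1+Z_j^D)$. Given $D$ and the $\xi_i$ with $i\notin D$, the factors are independent and have means at most $1+\alpha$. □

Lemma 4 restates a standard property of minimal faces of polyhedra [10]. We use it as a sample compression scheme in the sense of [6].

**Lemma 4.** Let $\mathcal L$ be a finite family of affine functions on $\mathcal R^k$. For a subfamily $F$ with at most $k$ members, let $\theta_F$ be their common zero of least norm, or $0$ if there is no common zero. For every $\theta\in\mathcal R^k$ there is such an $F$ that, for all $\ell\in\mathcal L$,

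$$\ell(\theta)\ge0\ \Rightarrow\ \ell(\theta_F)\ge0,\qquad \ell(\theta)\le0\ \Rightarrow\ \ell(\theta_F)\le0.$$

Proof. The points that satisfy the inequalities required of $\theta_F$ form a closed convex set $\Pi$ containing $\theta$. Take $\theta'\in\Pi$ at which the largest number of members of $\mathcal L$ vanish. Let $E$ be the set of common zeros of those members.

If some point of $E$ were outside $\Pi$, one more member would vanish at the last point of $\Pi$ on the segment from $\theta'$ to it. Hence $E\subset\Pi$. At most $k$ of the equations suffice to define $E$. □

We now study the likelihood ratio at fixed parameter values. For nonrandom $c>0$ and $u,v\in\mathcal R^n$, put $A_j=e_j-u_j$, $B_j=e_j-v_j$ and

$$S(y)=\sum_{i=1}^nw\Bigl(\frac{y-A_i}c\Bigr),\qquad U(y)=\sum_{i=1}^nw\Bigl(\frac{y-B_i}c\Bigr).$$

Let $S_j$ and $U_j$ be these sums without their $j$th terms. For $\tau\in(0,1]$ define

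$$R_j=\frac{S(B_j)}{S(A_j)},\qquad R_j^\tau=\frac{S(B_j)+\tau U(B_j)}{S(A_j)}.$$

Substituting $c=c_n$, $u_j=X_j^{\mathrm T}(\tilde\beta^n-\beta^0)$ and $v_j=X_j^{\mathrm T}(\beta-\beta^0)$ gives

$$L_n(\beta)-L_n(\tilde\beta^n)=\frac1n\sum_{j=1}^nb_{nj}\log R_j.\tag{3}$$

The term $\tau U$ serves to limit the influence of a single observation. Finally, let

$$\psi_M(x)=\log\min\{M,\max\{1/M,x\}\},\qquad x\ge0.$$

This function is nondecreasing and has Lipschitz constant $M$.

**Lemma 5.** Let $G$ have a density, and put $H(s)=1-\int\sqrt{g(y)g(y-s)}\,\mathrm dy$. There is $K_2$, depending only on $w$, such that for every $M\ge3$ there are $\tau,\delta_0\in(0,1)$ with the following property. Suppose that

$$n\ge1/\delta_0,\qquad c\le\delta_0,\qquad \frac1n\sum_i\log(1+|u_i|)\le\delta_0,$$

and that $nc\ge1/\delta_0$ if $w(0)<W$. Then for every $v$ and every $j$ with $|u_j|\le\delta_0$,

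$$\mathsf E\,\psi_{M^2}(R_j^\tau)\le-2H(v_j-u_j)+K_2\frac{\log M}M.$$

Proof. Fix $M$. In this proof $o(1)$ denotes a quantity that tends to zero as $\tau,\delta_0\to0$, uniformly over the permitted $n,c,u,v,j$. Put $s=v_j-u_j$, $\omega(t)=\int|g(y-t)-g(y)|\,\mathrm dy$ and

$$f(y)=\frac{\mathsf ES_j(y-u_j)}{nc}=\frac1n\sum_{i\ne j}(w_c*g)(y-u_j+u_i).$$

The function $\omega$ is bounded and tends to zero at the origin. Therefore

$$\gamma^2:=\|f-g\|_1\le\frac1n+\|w_c*g-g\|_1+\omega(u_j)+\frac1n\sum_i\omega(u_i)=o(1).$$

We have $\gamma>0$ because $\int f<1$, and we may assume $\gamma\le1/2$. The set $\Gamma=\{g>0,\ f\ge(1-\gamma)g\}$ satisfies $G(\Gamma^c)\le\gamma$.

Let $m=W+nc\,g(e_j)$ and

$$\xi=\frac{S(A_j)}m,\qquad \zeta=\frac{S(B_j)+\tau U(B_j)}m,\qquad \xi_0=\frac{W+S_j(A_j)}m,\qquad \zeta_0=\frac{S_j(B_j)}m.$$

Then $R_j^\tau=\zeta/\xi$ and $\xi_0w(0)/W\le\xi\le\xi_0$. Moreover,

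$$\mathsf E(\xi_0-\xi)=\mathsf E\frac{W-w(0)}m=o(1),\tag{4}$$

either trivially or by dominated convergence. Since $m\ge nc\,g(e_j)$, integration over $e_j$ gives

$$\mathsf E\bigl[m^{-1}w((e_j-z)/c)\bigr]\le1/n\qquad\text{for every }z.\tag{5}$$

Hence $\mathsf E\zeta_0\le1$, $\mathsf E[U(B_j)/m]\le2$ and $\mathsf E\zeta\le4$. For $e_j\in\Gamma$, Lemma 2 gives

$$\mathsf E[1/\xi_0\mid e_j]\le1+g(e_j)/f(e_j)\le3.$$

By Markov's inequality, the event $\Omega_0=\{e_j\in\Gamma,\ \xi\ge1/M,\ \zeta\le M\}$ satisfies

$$P(\Omega_0^c)\le\gamma+\frac{4+3W/w(0)}M.\tag{6}$$

Choose $s_0>0$ such that $\omega\le M^{-2}$ on $[-s_0,s_0]$.

*Case $|s|\le s_0$.* On $\Omega_0$ we have $\log(\zeta/\xi)\le\psi_M(\zeta)-\psi_M(\xi)$. The right side always lies in $[-2\log M,2\log M]$. Thus

$$\psi_{M^2}(R_j^\tau)\le\psi_M(\zeta)-\psi_M(\xi)+4\log M\cdot I_{\Omega_0^c}.\tag{7}$$

By maximal coupling, construct $e_i'$ of law $G$, for $i\ne j$, with $P(e_i'\ne e_i+s)\le\omega(s)$. Take the pairs $(e_i,e_i')$ independent of each other and of $e_j$. Let $\xi'$ be $\xi$ computed with $e_i'$ in place of $e_i$, so that $\xi'$ and $\xi$ have the same law.

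When $e_i'=e_i+s$, the $i$th term of $m\xi'$ equals the $i$th term of $S(B_j)$. Consequently

$$m(\zeta-\xi')\le W-w(0)+\tau U(B_j)+\sum_{i\ne j}I\{e_i'\ne e_i+s\}\,w\Bigl(\frac{B_j-A_i}c\Bigr).$$

By (4) and (5), $\mathsf E(\zeta-\xi')^+\le\omega(s)+o(1)$. It follows that

$$\mathsf E\psi_M(\zeta)-\mathsf E\psi_M(\xi)\le1/M+o(1).$$

Also $2H(s)\le\omega(s)\le1/M$. With (6) and (7), this proves the required bound up to $o(1)$.

*Case $|s|>s_0$.* Now $w(-s/c)=o(1)$, so $\mathsf E(\zeta-\zeta_0)=o(1)$. On $\Omega_0$,

$$\zeta/\xi\le\zeta_0/\xi_0+M(\zeta-\zeta_0)+M^3(\xi_0-\xi).$$

For $y\in\Gamma$, the Cauchy–Schwarz inequality and Lemma 2 give

$$\mathsf E\bigl[\sqrt{\zeta_0/\xi_0}\,\big|\,e_j=y\bigr]\le\Bigl(\mathsf ES_j(y-v_j)\cdot\mathsf E\frac1{W+S_j(y-u_j)}\Bigr)^{1/2}\le\sqrt{\frac{f(y-s)}{f(y)}}.$$

Therefore

$$\mathsf E\Bigl[\sqrt{R_j^\tau}\,I_{\Omega_0}\Bigr]\le(1-\gamma)^{-1/2}\int\sqrt{g(y)f(y-s)}\,\mathrm dy+o(1)\le1-H(s)+o(1).$$

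On $\Omega_0$ use $\psi_{M^2}(x)\le2(\sqrt x-1)+2/M$, and on its complement use $\psi_{M^2}\le-2+4\log M$. This yields

$$\mathsf E\psi_{M^2}(R_j^\tau)\le-2H(s)+2/M+4\log M\cdot P(\Omega_0^c)+o(1),$$

and (6) applies again.

It remains to take $\tau$ and $\delta_0$ so small that in both cases the $o(1)$ terms total at most $1/M$. □

**Lemma 6.** For all $c,u,v$, all $M\ge3$ and $\tau\in(0,1]$, changing one error changes $T=\sum_j\psi_{M^2}(R_j^\tau)$ by at most $\Delta=4\log M+6K_1/\tau$.

Proof. Let $e_i$ be changed. The $i$th summand changes by at most $4\log M$. For $j\ne i$, separating the $i$th terms of $S$ and $U$ gives $\log R_j^\tau=r_j+x_j-y_j$. Here $r_j$ does not depend on $e_i$, and

$$0\le x_j\le\frac{w((B_j-A_i)/c)+\tau w((B_j-B_i)/c)}{\tau U_i(B_j)},\qquad 0\le y_j\le\frac{w((A_j-A_i)/c)}{S_i(A_j)}.$$

Apply Lemma 1 to the counting measures of $(B_j)_{j\ne i}$ and $(A_j)_{j\ne i}$. It gives $\sum_{j\ne i}(x_j+y_j)\le3K_1/\tau$ for every value of $e_i$. Truncation does not increase differences of logarithms, and the bound follows. □

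## 6. CONSISTENCY

**Theorem 1.** Let Conditions A, B, C and D hold. For every $\varepsilon>0$ there is $\eta>0$, depending only on $g$ and $\varepsilon$, such that with probability tending to one

$$\sup\{L_n(\beta):\ \beta\in\mathcal R^p,\ d_n(\beta)\ge2\varepsilon\}\le L_n(\tilde\beta^n)-\eta.\tag{8}$$

Hence $d_n(\hat\beta^n)\to0$ in probability for every ascent estimator, and in particular for every maximizer. If Conditions B and D hold almost surely, then $d_n(\hat\beta^n)\to0$ almost surely.

Proof. We first reduce all bandwidths and all pairs of parameter values to $n^{O(p)}$ representatives. For each representative we then bound separately the truncated log-likelihood ratio and the part removed by truncation.

*Constants.* Fix $\varepsilon\le1/2$, an integer $N\ge1$, and whichever of (D1), (D2) is assumed. The function $H$ is continuous and tends to $1$ at infinity. It is positive away from the origin, since no density is periodic. Thus

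$$H_0=\inf_{|s|\ge\varepsilon/2}H(s)>0,$$

and we put $\eta=\varepsilon H_0/12$. Choose $M\ge3$ so large that, with $Q=(M^2/2)^{1/4}$,

$$Q^4\ge\frac W{w(0)},\qquad \max\Bigl\{\frac{K_2\log M}M,\ \frac{8K_1}Q,\ \frac{2(1+2N)}{\sqrt Q}\Bigr\}\le\eta.$$

Under (D1) require also $\mathsf E\log^+\bigl(g(e_1)/(Qq(e_1))\bigr)<\eta$, and put

$$\Omega_n=\Bigl\{\sum_{j=1}^n\log^+\frac{g(e_j)}{Qq(e_j)}\le\eta n\Bigr\}.$$

By the strong law, almost surely $\Omega_n$ occurs for all large $n$. Under (D2) let $\Omega_n$ be the whole sample space.

Take $\tau$ and $\delta_0\le\varepsilon/2$ from Lemma 5. Then take $\delta>0$ such that

$$2\delta\le\delta_0,\qquad4\delta\log M\le\eta,\qquad\frac{2\delta}{\log(1+\delta_0)}\le\min\Bigl\{\frac\varepsilon2,\frac\eta{2\log M}\Bigr\}.\tag{9}$$

From now on $n$ is large. Consider triples $(c,u,v)$ with $u_j=X_j^{\mathrm T}t$ and $v_j=X_j^{\mathrm T}t'$ for some $t,t'\in\mathcal R^p$. For $k=1,2$, call such a triple *$k$-admissible* if

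- $0<c\le\delta$, and $nc\ge1/\delta$ in case $w(0)<W$;
- $\sum_j\log(1+|u_j|)\le k\delta n$, and $\sum_j|u_j|\le kNnc$ in case (D2);
- $|v_j|\ge\varepsilon$ for at least $\varepsilon n$ indices.

The last requirement holds whenever $d_n(\beta^0+t')\ge2\varepsilon$.

*Step 1: representatives.* Since $w$ is continuous and of bounded variation, there is a set $\mathcal Z$ of at most $V(w)n^2+1$ points that cuts the line into intervals on whose closures $w$ oscillates by at most $n^{-2}$.

Put $\lambda=1/c$ and $\theta=(\lambda,\lambda t,\lambda t')\in\mathcal R^{2p+1}$. Let $\mathcal L$ consist of the following affine functions of $\theta$, for $i,j\le n$, $z\in\mathcal Z$ and $l=0,1,\dots,n^2$:

$$\lambda(A_j-A_i)-z,\qquad\lambda(B_j-A_i)-z,\qquad\lambda-1/\delta,\qquad\lambda-\delta n,$$

$$\lambda v_j\pm\varepsilon\lambda,\qquad\lambda u_j\pm(\exp(l/n)-1)\lambda,\qquad\lambda u_j\pm l.$$

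There are fewer than $n^5$ of them. Thus Lemma 4 involves at most $n^{5(2p+1)}$ subfamilies $F$, indexed by nonrandom labels. Each function involves at most two errors. So $\theta_F$ depends only on the errors with indices in a nonrandom set $J_F$ of size at most $4p+2$.

Take a 1-admissible triple, let $\theta_F$ be the point supplied by Lemma 4, and mark the corresponding quantities with a star. The requirements on $c$ and $v$ are preserved; in particular $\lambda^*\ge1/\delta>0$. The last two groups of functions give

$$\log(1+|u_j^*|)\le\log(1+|u_j|)+1/n$$

and, under (D2), $|u_j^*|/c^*\le|u_j|/c+1$. Hence the starred triple is 2-admissible.

The first two groups of functions show that $S(A_j)$ and $S(B_j)$ differ from their starred versions by at most $1/n$. Both denominators are at least $w(0)$, so

$$R_j\le\frac{R_j^*+\sigma}{1-\sigma},\qquad\sigma=\frac1{nw(0)}.$$

Put $\chi(x)=\log\max\{x,M^{-2}\}$. Then $\chi(R_j)\le\chi(R_j^*)+\eta$ for large $n$. Also $b\log x\le\chi(x)+2(1-b)\log M$ for $b\in[0,1]$. Therefore all weights with $\sum_j(1-b_j)\le\delta n$ satisfy

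$$\sum_jb_j\log R_j\le\sum_j\chi(R_j^*)+2\eta n.\tag{10}$$

Now fix $F$ and condition on the errors with indices in $J=J_F$. The starred triple becomes nonrandom, and the other errors remain i.i.d. In Steps 2 and 3 we assume that this triple is 2-admissible and drop the stars. We use the decomposition

$$\sum_j\chi(R_j)\le T+\sum_j\log^+(R_j/M^2),\tag{11}$$

with $T$ as in Lemma 6.

*Step 2: the truncated part.* By (9), the number of indices with $|u_j|>\delta_0$ is at most $n\min\{\varepsilon/2,\eta/(2\log M)\}$. They contribute at most $\eta n$ to $T$. At least $\varepsilon n/2$ of the remaining indices have $|v_j-u_j|\ge\varepsilon/2$.

If, for this fixed triple, all $n$ errors were drawn afresh from $G$, Lemma 5 would give

$$\mathsf ET\le(-\varepsilon H_0+2\eta)n=-10\eta n.$$

By Lemma 6, freezing the errors in $J$ changes the expectation by at most $\Delta(4p+2)\le\eta n$.

McDiarmid's inequality [8] states that a function of at most $n$ independent variables, which changes by at most $\Delta$ when one of them is changed, exceeds its mean by more than $x$ with probability at most $\exp(-2x^2/(n\Delta^2))$. Thus

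$$T\le-8\eta n\tag{12}$$

except with conditional probability at most $\exp(-2\eta^2n/\Delta^2)$.

*Step 3: large ratios.* Put $(r,\bar f)=(1,g)$ under (D1) and $(r,\bar f)=(c,q_c)$ under (D2). In both cases $r\ge c$. For $j\notin J$, inequality (1) gives, almost surely,

$$R_j\le\frac W{w(0)}+Z_{j1}Z_{j2}Z_{j3}Z_{j4},$$

where

$$Z_{j1}=\frac{S_j(B_j)}{nc\bar f(e_j)},\qquad Z_{j2}=\frac{\bar f(e_j)}{q_r(e_j)},\qquad Z_{j3}=\Bigl(1+\frac{|u_j|}r\Bigr)^2,\qquad Z_{j4}=\frac{nc\,q_r(A_j)}{S(A_j)}.$$

By the choice of $Q$,

$$\log^+(R_j/M^2)\le\sum_{k=1}^4\log^+(Z_{jk}/Q).$$

We bound each of the four resulting sums over $j\notin J$ by $\eta n$.

For $k=1$, we have $\int w_c(y-z)\bar f(y)^{-1}\mathrm dG(y)\le K_1$ for every $z$. This is immediate under (D1) and follows from Lemma 1 under (D2). So Lemma 3 applies to $Z_{j1}/Q$ with $\alpha=K_1/Q$, the frozen errors being treated as constants. The sum exceeds $\eta n$ with conditional probability at most

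$$\exp(K_1n/Q-\eta n/4)\le\exp(-\eta n/8).$$

For $k=2$, the sum vanishes under (D2). Under (D1) it is at most $\eta n$ on $\Omega_n$.

For $k=3$, the sum is at most $4\delta n$ under (D1). Under (D2), the inequality $\log^+x\le2\sqrt x$ bounds it by $2(1+2N)n/\sqrt Q$.

For $k=4$, Lemma 1 gives $\sum_jZ_{j4}\le K_1n$, so the sum is at most $K_1n/Q$.

Finally, $R_j\le nW/w(0)$ always. By Condition C, the indices in $J$ contribute at most $(4p+2)\log(nW/w(0))\le\eta n$. Altogether, on $\Omega_n$ and outside the exceptional event for $k=1$,

$$\sum_j\log^+(R_j/M^2)\le5\eta n.\tag{13}$$

*Step 4: conclusion.* Remove the conditioning and sum over $F$. By Condition C, the exceptional events of Steps 2 and 3 have total probability at most

$$n^{5(2p+1)}\bigl[\exp(-2\eta^2n/\Delta^2)+\exp(-\eta n/8)\bigr]\le\exp(-\kappa n)\tag{14}$$

for some $\kappa>0$ and all large $n$. On the rest of $\Omega_n$, inequalities (10)–(13) give $\sum_jb_j\log R_j\le-\eta n$. This holds simultaneously for all 1-admissible triples and all weights with $\sum_j(1-b_j)\le\delta n$.

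We may therefore substitute the data-dependent $c_n$, $\tilde\beta^n$ and $b_{nj}$. Under (D1) they meet the requirements with probability tending to one. Under (D2) the lower limit of this probability approaches one as $N\to\infty$, while $\eta$ does not depend on $N$. By (3), this proves (8).

The almost sure statement follows from (14) and the Borel–Cantelli lemma, applied to every integer $N$ and every rational $\varepsilon$. □

**Corollary 1.** Suppose in addition that, for some $\lambda>0$ and all large $n$,

$$\#\{j:\ |X_j^{\mathrm T}t|\ge\lambda\|t\|\}\ge\lambda n\qquad\text{for all }t\in\mathcal R^p.\tag{15}$$

Then every ascent estimator satisfies $\|\hat\beta^n-\beta^0\|\to0$, in probability or almost surely as in Theorem 1.

Proof. By (15), $d_n(\beta)\ge\lambda\min\{1,\lambda\|\beta-\beta^0\|\}$. □

**Remark 3.** Corollary 1 contains Theorem 1 of [12]. The kernel there is positive with $|w'|/w$ bounded, so $V(w)<\infty$. The bandwidth satisfies $nc_n\to\infty$, and both (D1) and (D2) hold. Property (15) is the conclusion of Lemma 2 of [12], on which the proof in that paper relies. In particular, the moment condition and the assumed boundedness of the maximizer (Conditions B and D of [12]) can be deleted.

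## 7. NECESSITY OF THE CONDITIONS

In this section the kernel is also assumed to be unimodal about zero, so $w(0)=W$ and $w_c(z)\le1/|z|$. The weights are those in (2). Integration by parts gives, for finite measures $\mu$ and $\nu$,

$$\sup|w_c*(\mu-\nu)|\le c^{-1}V(w)\sup_y|(\mu-\nu)((-\infty,y])|.\tag{16}$$

**Theorem 2.** Let $w$ satisfy Condition A and be unimodal about zero. Let $G$ be any distribution with $\mathcal E(G)=\infty$, and let $p=2$, $\beta^0=0$. There are designs and nonrandom sequences $c_n\to0$, $a_n\to\infty$ and $\tilde\beta^n$, with $\rho_n(\tilde\beta^n)\to0$, such that with probability tending to one:

- (a) a certain ascent estimator has $d_n\ge1/100$;
- (b) if $G$ is unimodal, every maximizer has $d_n\ge1/100$.

Proof. Fix $\delta\in(0,1/4]$ and put $\pi_0=(1-\delta)/3$. Let $z$ be uniform on $[-1,1]$ and $z'$ standard Cauchy. Draw the rows of the design independently of each other and of the errors, from the four types below. We compare $\tilde\beta=(\delta,0)^{\mathrm T}$ with $\beta^*=(\delta,1)^{\mathrm T}$.

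| Type | Probability | $X^{\mathrm T}$ | $X^{\mathrm T}\tilde\beta$ | $X^{\mathrm T}\beta^*$ |
|---|---|---|---|---|
| 1 | $\pi_0$ | $(1,0)$ | $\delta$ | $\delta$ |
| 2 | $\pi_0$ | $(1+z,-\delta z)$ | $\delta+\delta z$ | $\delta$ |
| 3 | $\pi_0$ | $(z,z)$ | $\delta z$ | $(1+\delta)z$ |
| 4 | $\delta$ | $(z'/\delta,0)$ | $z'$ | $z'$ |

Passing to $\beta^*$ aligns the residuals of type 2 with those of type 1. We show that the gain is unbounded as the bandwidth decreases, while the cost of displacing type 3 stays bounded.

Fix a bandwidth $c\le\delta$ and the trimming level $a=1/c$. The letter $C$ denotes constants that may depend on $\delta$, $G$ and $w$, but not on $c$. Put $f_c=w_c*G$ and

$$m_c=\int_{|y-\delta|\le a}\log(1+f_c/q)\,\mathrm dG.$$

With $h$ as in the proof of Lemma 1, $f_c(y)\ge w(0)G([y-hc,y+hc])/(2c)$. The symmetric derivative of $G$ equals $g$ almost everywhere if $G$ has a density. Otherwise it is infinite on a set of positive $G$-measure. Since $\mathcal E(G)=\infty$, Fatou's lemma gives

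$$m_c\to\infty\qquad\text{as }c\to0.\tag{17}$$

By (16), as $n\to\infty$ the estimate $g_n$ converges uniformly, almost surely, to the continuous density

$$\bar g=\pi_0f_c(\cdot+\delta)+\phi,\qquad\text{where}\quad\phi\ge\delta\,w_c*q,\quad\int\phi\,\mathrm dy\le1,\quad V(\phi)\le1/\delta.$$

By (1), $w_c*q\ge q\int w(x)(1+|x|)^{-2}\mathrm dx$. Hence

$$\bar g(y-s)\ge\frac{q(y)}{C(1+|s|)^2},\qquad\bar g(y-\delta)\ge\frac{q(y)+f_c(y)}C.\tag{18}$$

For a generic observation let $b=I\{|e-X^{\mathrm T}\tilde\beta|\le a\}$ and $\ell_0=\mathsf E[b\log q(e)]$. This is finite by (1), because $\mathsf E\log(1+|z'|)<\infty$.

*Lower bound at $\beta^*$.* The retained residuals $e_j(\beta^*)$ lie in $[-a-1,a+1]$, where $\bar g$ is bounded away from zero. So $L_n(\beta^*)\to\mathsf E[b\log\bar g(e-X^{\mathrm T}\beta^*)]$ almost surely. Given $e$ with $|e-\delta|\le a$, an observation of type 1 is retained, and one of type 2 is retained with probability at least $1/2$. Use the second inequality of (18) for types 1 and 2, and the first for types 3 and 4. This gives

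$$\lim_nL_n(\beta^*)\ge\ell_0+\tfrac32\pi_0m_c-C.\tag{19}$$

*Upper bounds.* Put

$$\Lambda(\beta)=\mathsf E\Bigl[b\log\Bigl(1+\frac{\bar g(e-X^{\mathrm T}\beta)}{q(e)}\Bigr)\Bigr].$$

For $t>0$ we eventually have $g_n\le\bar g+t$. The function $\log(\bar g+t)$ has bounded variation. So the Glivenko–Cantelli theorem for half-spaces gives a strong law for $b\log(\bar g(e-X^{\mathrm T}\beta)+t)$, uniformly in $\beta$. Use $x+t\le q(1+x/q)(1+t/q)$ and let $t\to0$. By dominated convergence, almost surely

$$\limsup_n\ \sup_\beta\,[L_n(\beta)-\Lambda(\beta)]\le\ell_0.\tag{20}$$

Type 1 contributes at most $\pi_0(m_c+K_1)$ to $\Lambda(\beta)$, whatever $\beta$ is. This follows from Lemma 1 and the inequality

$$1+\frac{\bar g(y-s)}{q(y)}\le\Bigl(1+\frac{f_c(y)}{q(y)}\Bigr)\Bigl(1+\frac{\bar g(y-s)}{f_c(y)}\Bigr).$$

Each other type contributes at most the mean, within that type, of $\Phi(X^{\mathrm T}\beta)$, where

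$$\Phi(s)=\int\frac{\bar g(y-s)}{q(y)}\,\mathrm dG(y).$$

For any probability density $\nu$ of bounded variation, Lemma 1 applied to $\bar g*\nu$ gives

$$\int\Phi(s)\nu(s)\,\mathrm ds\le K_0(1+V(\nu)).\tag{21}$$

In particular,

$$\Lambda(\tilde\beta)\le\pi_0m_c+C.\tag{22}$$

Now let $G$ be unimodal about $y_0$. We extend (22) to the strip $|\beta_2|\le1/4$.

First, $\Phi\le C$ outside $I_0=[3\delta/4,5\delta/4]$. The contribution of $\phi$ is bounded by Lemma 1, so it suffices to bound $\int f_c(y-s')q(y)^{-1}\mathrm dG(y)$ for $|s'|>\delta/4$.

- On $|y-y_0|>\delta/8$, monotonicity gives $q(y)\ge G([y-1,y+1])/(2\pi)\ge\delta g(y)/(16\pi)$. This part of the integral is at most $16\pi/\delta$.
- On $|y-y_0|\le\delta/8$, the function $1/q$ is bounded and $|y-s'-y_0|\ge\delta/8$. Both $w_c(x)$ and $g(y_0+x)$ are at most $1/|x|$, so splitting the convolution gives $f_c(y_0+x)\le4/|x|$. This part is bounded too.

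Second, for $|\beta_2|\le1/4$ and each of the types 2, 3 and 4, the law of $X^{\mathrm T}\beta$ restricted to $I_0$ has density at most $2/\delta$. For types 3 and 4 this holds because the law is unimodal about zero. For type 2 the law is uniform with centre $\beta_1$ and half-length $|\beta_1-\delta\beta_2|$. If $\beta_1\ge\delta/2$, the half-length is at least $\delta/4$. If $\beta_1<\delta/2$, the law charges $I_0$ only when the half-length is at least $\delta/4$.

These two facts, together with (21) for the uniform density on $I_0$, give

$$\sup_{|\beta_2|\le1/4}\Lambda(\beta)\le\pi_0m_c+C.\tag{23}$$

*Conclusion.* By (17), fix $c$ so that $\pi_0m_c/2$ exceeds the sum of the constants in (19), (22) and, in the unimodal case, (23). By (20), almost surely $L_n(\beta^*)>L_n(\tilde\beta)$ for all large $n$. In the unimodal case, moreover, every maximizer eventually has $|\beta_2|>1/4$.

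If $|\beta_2|>1/4$, then $|\beta_1|>1/8$ or $|\beta_1+\beta_2|>1/8$. The rows of types 1 and 3 therefore give

$$\liminf_n\inf_{|\beta_2|>1/4}d_n(\beta)\ge\pi_0/16\ge1/64.$$

On the other hand, $\lim_n\rho_n(\tilde\beta)\le2\delta+\delta\,\mathsf E\log(1+|z'|)\le4\delta$.

By Fubini's theorem, we may fix a realization of the rows for which all these statements hold almost surely in the errors. Do this for $\delta=1/4,1/5,\dots$, and let $\delta=\delta_n$ run through these values sufficiently slowly. This proves (b). For (a), take whichever of $\beta^*$ and $\tilde\beta$ has the larger value of $L_n$. □

Theorems 1 and 2 and Assertion 1 give the following characterization.

**Corollary 2.** Let $w$ be as in Theorem 2. Consider all designs, bandwidths, weights and preliminary estimators that satisfy Conditions B and C and $\rho_n(\tilde\beta^n)\to0$.

- (a) Every ascent estimator has $d_n\to0$ in probability in all these situations if and only if $\mathcal E(G)<\infty$.
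- (b) For unimodal $G$, every maximizer has $d_n\to0$ in probability in all these situations if and only if $G$ has a density with $\int g\log^+g<\infty$.

**Remark 4.** For $G$ that is not unimodal, necessity is proved only for the class of ascent estimators. We make no such claim for the exact maximizer.

The last theorem shows that Condition C cannot be replaced by $p\le\vartheta n/\log n$ for any $\vartheta>0$, even with normal errors and the usual bandwidths.

**Theorem 3.** Let $w$ be as in Theorem 2, let $G$ be standard normal, $\vartheta>0$, and $c_n=n^{-\gamma}$ with $0<\gamma<1/2$. Consider the one-way layout with $p\to\infty$ groups of $k=\lceil\vartheta^{-1}\log p\rceil$ observations each, so that $n=pk$ and $p\log n/n\to\vartheta$. There are $\varepsilon>0$, levels $a_n\to\infty$ and a regression equivariant $\tilde\beta^n$ with

$$\frac1n\sum_j\mathsf E\,|X_j^{\mathrm T}(\tilde\beta^n-\beta^0)|^2\to0,$$

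such that, with probability tending to one, every maximizer has $d_n\ge\varepsilon/8$.

Proof. Let $\varphi$ be the standard normal density. Choose $\varepsilon\in(0,1/2)$ with $2\varepsilon^2<\gamma\vartheta/2$. Put $r=\lceil p\sqrt{c_n}\,\rceil$ and $\alpha=a_n+\varepsilon$, with $a_n$ to be chosen. In the first $r$ groups, estimate the level by the first observation minus $\alpha$. In the other groups, called ordinary, use the group mean. The mean square error is at most $1/k+(1+\alpha^2)r/p$.

Almost surely exactly $r$ residuals equal $\alpha$. Write

$$g_n=g_n^0+\frac rn\,w_{c_n}(\cdot-\alpha).$$

Sort the other residuals by the kind of group and by position in the group. They form at most $2k$ samples of size at most $p$, each i.i.d. with law $N(0,1-1/k)$ or $N(\alpha,2)$. The expected Kolmogorov distance for an i.i.d. sample of size $m$ is $O(m^{-1/2})$. So (16) gives

$$\mathsf E\sup|g_n^0-\mathsf Eg_n^0|=O(c_n^{-1}p^{-1/2})\to0.$$

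Also $\mathsf Eg_n^0\to\varphi$ uniformly in the argument and in $\alpha$. Hence $\mathsf E\sup|g_n^0-\varphi|\le\sigma_n$ for some $\sigma_n\to0$ that does not depend on $a_n$.

Let $a_n\to\infty$ so slowly that

$$\sigma_n+r/p+1/k=o(\varphi(a_n+1)).$$

Then the mean square error tends to zero. Since $w_{c_n}(y-\alpha)\le2/\varepsilon$ for $y\le a_n+\varepsilon/2$, with probability tending to one we have, uniformly,

$$\log g_n\ge\log\varphi-o(1)\ \text{ on }|y|\le a_n+1,\qquad\log g_n\le\log\varphi+o(1)\ \text{ on }|y|\le a_n+\varepsilon/2.\tag{24}$$

Moreover,

$$\log g_n(\alpha)\ge\log\frac{w(0)}{k\sqrt{c_n}}=(\gamma\vartheta/2+o(1))\,k.\tag{25}$$

The criterion is maximized separately in each group. An ordinary group contributes $l(t)=\sum_jb_{nj}\log g_n(\tilde e_j-t)$ to $nL_n$, where the sum runs over the group and $t$ is the deviation from the group mean. Put $l_0=\sum_jb_{nj}\log\varphi(\tilde e_j)$. Then

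$$\sum_jb_{nj}\log\varphi(\tilde e_j-t)=l_0+t\sum_jb_{nj}\tilde e_j-\frac{t^2}2\sum_jb_{nj}.\tag{26}$$

With probability tending to one, a given ordinary group has three properties.

- We have $|\sum_jb_{nj}\tilde e_j|=o(k)$. Indeed, its residuals sum to zero and $\mathsf E\sum_j(1-b_{nj})|\tilde e_j|=o(k)$.
- Its mean error is at most $\varepsilon/4$ in absolute value.
- Some error lies in $[a_n-3\varepsilon/4,a_n-\varepsilon/4]$, because $k\varphi(a_n)\to\infty$.

By Markov's inequality, with probability tending to one at least half of all groups are ordinary and have these properties.

Take such a group. By (24) and (26),

$$\sup_{|t|\le\varepsilon/2}l(t)\le l_0+o(k).$$

The group has a residual in $[a_n-\varepsilon,a_n]$. This residual is retained, and a shift $t^*$ with $|t^*|\le2\varepsilon$ moves it to $\alpha$. Since $\log\varphi\le0$, relations (24)–(26) give

$$l(t^*)\ge l_0+(\gamma\vartheta/2-2\varepsilon^2-o(1))\,k.$$

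So every maximizer has $|t|>\varepsilon/2$ in this group, and misses the true level by at least $\varepsilon/4$. Averaging over the groups gives $d_n\ge\varepsilon/8$. □
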